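# A square-root law for the LP gap of average-reward restless bandits with positive transitions and a unique LP solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between the optimal average reward of a restless bandit with $N$ identical arms and the value of its linear programming (LP) relaxation. We assume that all transition probabilities are positive and that the LP has a unique solution. We assume neither non-degeneracy, nor local stability, nor a global attractor. Let $\Lambda_N$ be the rate, capped at one, at which an LP-priority policy is forced to use a state-action pair outside the support of the LP solution. We prove that for every $N$ the gap is $\sqrt{\Lambda_N/N}$, up to constant factors in the value and in $N$, and we give an equivalent closed formula. The constants are polynomial in the number of states and in the inverses of the smallest transition probability, the active and passive fractions, and the sharpness of the LP optimum. They do not depend on the distance to degeneracy or to instability. We also construct an explicit policy that attains this law. With a constant factor more arms, it earns at least as much per arm as the optimal policy, for every $N$ and with no error term.

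## 1. Introduction

A restless bandit (RB) consists of $N$ arms, each of which is a two-action Markov decision process. At every epoch, exactly $\alpha N$ arms must be activated. We consider identical arms, known parameters and the long-run average reward. Exact optimization of RBs is intractable in general [16], so policies are usually derived from Whittle's relaxation [20] and compared with its value. The *LP gap* is the difference between this value and the optimal reward per arm. It is the best guarantee that such a comparison can give.

Gast, Gaujal and Yan [6] asked which properties of a model are necessary and sufficient for a given convergence rate, and how the constants depend on the model. The known answers concern a fixed model and $N\to\infty$. They are discontinuous: an arbitrarily small perturbation can turn an exponentially small gap into a gap of order $1/\sqrt N$. For fixed $N$ and positive transitions, however, the gap is continuous in the parameters. This paper identifies a quantity that governs the gap at each $N$.

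### Literature review

Weber and Weiss [19] proved that Whittle's index policy is asymptotically optimal under a global attractor condition. Verloop [18] extended this to the LP-priority policies. Gast, Gaujal and Yan [5, 6] obtained an exponential rate for non-degenerate models with a uniform global attractor, by exploiting the fact that these policies are affine near the LP solution.

Later work removed the attractor condition by using other policies [7, 8, 9, 10, 21]. In particular, the gap is $O(1/\sqrt N)$ for aperiodic unichain models [10]. The closest work to ours is that of Hong, Xie, Chen and Wang [11]. They prove an exponential upper bound for non-degenerate, locally stable models, and an $\Omega(1/\sqrt N)$ lower bound for a class of locally unstable models. Gast and Narasimha [7] obtain similar upper bounds for model predictive control, and [12] treats several budget constraints. For a finite horizon, Yan, Wang and Ying [22] handle degenerate models with a unique LP solution. The constants in the exponential bounds depend on the margins of stability and non-degeneracy, so these results do not determine the gap when the margins are small relative to $N$.

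Our proofs borrow several ideas.

- Real arms that imitate virtual arms appear in [9]. We combine this idea with Marton's coupling [14].
- Splitting the population into a part aligned with the LP solution and a remainder comes from [8, 10, 21].
- The link between exit probabilities and control with quadratic cost is classical [3].
- Slow modes can be damped with little control effort [13], and the effort needed for stabilization is determined by the unstable eigenvalues [1].
- We use model spaces from operator theory [4] and an inequality of Maurey [15].

### Summary of contributions

All results assume positive transition probabilities and a unique LP solution.

i) We prove a *square-root law* (Theorem 1). Up to constant factors in the value and in $N$, the LP gap equals $\sqrt{\Lambda_N/N}$. Here $\Lambda_N$ is the capped rate at which an LP-priority policy exits the zone where it can follow the LP solution. The priority policy need not be asymptotically optimal for this to hold.

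ii) We give a formula for the gap, with the same accuracy, in terms of one matrix of size $d-1$, where $d$ is the number of states (Theorem 2). It covers stable, marginally stable, unstable and degenerate models, and the transitions between them.

iii) We construct a policy that attains the formula (Theorem 8). It solves one convex problem in $d-1$ variables per epoch. There is a factor $K$, independent of $N$, such that this policy with $KN$ or more arms earns at least as much per arm as the optimal policy with $N$ arms. This is in the spirit of the theorem of Bulow and Klemperer for auctions [2].

### Outline

Section 2 presents the model. Section 3 states the law and proves two of the three inequalities behind it. Section 4 constructs the policy and proves the third. Section 5 works out an example, and Section 6 concludes.

## 2. Model description

### 2.1. Infinite horizon RB

An arm has $d\ge2$ states and actions $a\in\{0,1\}$. In state $s$ and under action $a$, it earns $R^a_s\in[0,1]$ and moves to $s'$ with probability $P^a_{ss'}$. Given the states and actions, the arms move independently. The budget $\alpha\in(0,1)$ is rational, and we set $\beta=\min(\alpha,1-\alpha)$. Every population size $N$ below is such that $\alpha N$ is an integer.

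**Assumption 1.** There is $p>0$ such that $P^a_{ss'}\ge p$ for all $s,s',a$.

Let $M_s(t)$ be the fraction of arms in state $s$ at time $t$, and $Y_{s,a}(t)$ the fraction that are in state $s$ and take action $a$. A decision $y\ge0$ is *admissible* at a configuration $m$ if $y_{s,0}+y_{s,1}=m_s$ for all $s$ and $\sum_sy_{s,1}=\alpha$. The expected next configuration is $\phi(y)$, where $\phi(y)_{s'}=\sum_{s,a}y_{s,a}P^a_{ss'}$.

Policies may use randomization and memory. The value of a policy is
$$V^{(N)}_\pi=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[R\cdot Y(t)].$$
By Assumption 1, the optimal value $V^{(N)}_{\rm opt}$ does not depend on the initial state and is attained by a stationary policy. It is also the limit of the optimal $T$-step value divided by $T$ [17].

### 2.2. LP relaxation

The relaxed value is
$$V_{\rm rel}=\max\Big\{R\cdot y:\ \sum_{s,a}y_{s,a}=1,\ \ y\text{ is admissible at }\phi(y)\Big\}.\tag{1}$$
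The LP gap is $\Gamma_N=V_{\rm rel}-V^{(N)}_{\rm opt}$.

**Assumption 2.** The LP (1) has a unique solution $y^*$.

For given transitions, this holds for almost every reward vector. Since the feasible set is a polytope, it is equivalent to the existence of a *sharpness constant* $\mu\in(0,1]$ such that
$$V_{\rm rel}-R\cdot y\ge\mu\|y-y^*\|_1\qquad\text{for every }y\text{ feasible in (1)}.\tag{2}$$

Let $m^*=\phi(y^*)$, so that $m^*_s\ge p$. As in [6], let $S^+$, $S^-$ and $S^0$ be the sets of states in which $y^*$ uses only action 1, only action 0, and both actions. A vertex of (1) has at most $d+1$ positive entries, so $|S^0|\le1$. The RB is *non-degenerate* if $S^0=\{s_0\}$ and *degenerate* if $S^0=\emptyset$.

By LP duality, there are a vector $h\in\mathbb R^d$ and reduced costs $c\ge0$, vanishing on the support of $y^*$, such that
$$R\cdot y=V_{\rm rel}-c\cdot y+h\cdot(m-\phi(y))\qquad\text{whenever }y\text{ is admissible at }m.\tag{3}$$
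The last term telescopes in expectation. The loss of a policy with respect to $V_{\rm rel}$ is therefore the long-run average of $\mathbb E[c\cdot Y(t)]$.

Activating an arm with probability $\alpha$ in every state gives a feasible point of (1) whose entries are at least $\beta p$. Applying (3) to this point gives
$$\max_{s,a}c_{s,a}\le1/(\beta p).\tag{4}$$

### 2.3. Randomized rounding and noise

An admissible decision $y$ is implemented by the randomized rounding of [6]. In state $s$, it activates $\lfloor Ny_{s,1}\rfloor$ arms and possibly one more, so that the mean is $Ny_{s,1}$ and the total is exactly $\alpha N$.

Let $\mathcal H=\{x\in\mathbb R^d:\sum_sx_s=0\}$ and $\sigma^2=d/N$. We call a random vector *regular* if it is a sum of independent centered random vectors of $\mathcal H$ whose supports have diameters $\delta_j$ with $\sum_j\delta_j^2\le2\sigma^2$. By Hoeffding's lemma, a regular vector $\xi$ satisfies
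$$\mathbb E\,e^{\langle f,\xi\rangle}\le e^{\sigma^2|f|^2/2}\qquad\text{for all }f.\tag{5}$$

Given the past, the noise $M(t+1)-\phi(y)$ is regular. Indeed, the $k\le d$ arms whose action depends on the rounding form one summand, of diameter at most $\sqrt2k/N$. Each of the other $N-k$ arms forms a summand of diameter at most $\sqrt2/N$.

### 2.4. Notation convention

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $m(S)=\sum_{s\in S}m_s$. The index $i$ denotes a state-action pair.

The letters $C,C_0,C_1$ denote constants that are at least one and are bounded by a fixed polynomial in $d$, $1/p$ and $1/\beta$. **They depend on nothing else.** The value of $C$ may increase from line to line.

## 3. The exit rate and the LP gap

### 3.1. The exit rate of LP-priority policies

An LP-priority policy activates the arms in $S^+$ first, then those in $S^0$, then those in $S^-$. Its decision stays in the support of $y^*$ exactly when the configuration lies in the zone
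$$\mathcal Z=\{m:\ m(S^+)\le\alpha,\ \ m(S^-)\le1-\alpha\}.$$
All LP-priority policies coincide on $\mathcal Z$. Restricted to $\mathcal Z$, their transition matrix has positive entries. By the Perron–Frobenius theorem, the limit in
$$\Lambda_N=\min\Big\{1,\ -\lim_{T\to\infty}\frac1T\log\mathbb P\big(M(t)\in\mathcal Z\text{ for all }t\le T\big)\Big\}$$
exists and is the same for all initial laws that charge $\mathcal Z$. We call $\Lambda_N$ the *exit rate*.

**Theorem 1 (square-root law).** *Under Assumptions 1 and 2, for all $N$ and all $N'\ge CN$,*
$$\frac\mu C\sqrt{\frac{\Lambda_{N'}}N}\ \le\ \Gamma_N\ \le\ C\sqrt{\frac{\Lambda_N}N}.$$

The square root has a simple interpretation. Conditioning the system never to exit costs $\Lambda_N$ units of relative entropy per epoch. Such a change of law can be imitated by altering about $\sqrt{N\Lambda_N}$ transitions per epoch. The lower bound says that no policy does substantially better. Some factor like $\mu$ is needed there, because scaling the rewards scales $\Gamma_N$ and leaves $\Lambda_N$ unchanged.

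### 3.2. An explicit formula

Suppose that the RB is non-degenerate. On $\mathcal Z$, the priority decision is $y^*+D(m-m^*)$, where $D:\mathcal H\to\mathbb R^{2d}$ is given by
$$(Dx)_{s,1}=x_s\ \ (s\in S^+),\qquad (Dx)_{s,0}=x_s\ \ (s\in S^-),$$
$$(Dx)_{s_0,1}=-x(S^+),\qquad (Dx)_{s_0,0}=-x(S^-),$$
and all other entries are zero. The mean dynamics of $M-m^*$ on $\mathcal Z$ is the map $\Phi=\phi\circ D$ from $\mathcal H$ to itself. Let $\rho$ be its spectral radius. Local stability means $\rho<1$.

For $i$ in the support of $y^*$, define $f_{i,t}\in\mathcal H$ and $H_\tau$ by
$$\langle f_{i,t},x\rangle=\frac{(D\Phi^tx)_i}{y^*_i},\qquad H_\tau=\sum_{t<\tau}\sum_i|f_{i,t}|^2.$$
Thus $H_\tau/N$ measures the relative variance that the decision accumulates in $\tau$ steps. For $\nu>0$, set
$$\mathcal E(\nu)=\max\Big\{1-\frac1{\max(1,\rho)},\ \ \sup_{\tau\ge1}\frac{e^{-\nu/H_\tau}}\tau\Big\}.\tag{6}$$
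For a degenerate RB, set $\mathcal E\equiv1$. In both cases $\mathcal E$ is non-increasing, with values in $(0,1]$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $N$,*
$$\frac\mu C\sqrt{\frac{\mathcal E(CN)}N}\ \le\ \Gamma_N\ \le\ C\sqrt{\frac{\mathcal E(N/C)}N}.$$

Both theorems allow the model to vary with $N$, as Section 5 illustrates. For a fixed model they give the following necessary and sufficient conditions.

**Corollary 3.** *Fix an RB that satisfies Assumptions 1 and 2.*

1. *For each $a>0$, we have $\Gamma_N=O(N^{-(1+a)/2})$ if and only if $\Lambda_N=O(N^{-a})$. The gap is exponentially small if and only if the exit rate is.*
2. *If the RB is degenerate, then $\Gamma_N=\Theta(N^{-1/2})$. Otherwise, $\Gamma_N$ is $e^{-\Theta(N)}$ if $\rho<1$, and $\Theta(N^{-1/2})$ if $\rho>1$. If $\rho=1$, it is $\Theta(N^{-k/(2k-1)})$, where $k$ is the largest size of a Jordan block of $\Phi$ with an eigenvalue of modulus one.*

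*Proof.* The first item follows from Theorem 1. For the second, apply Theorem 2. If $\rho<1$, then $H_\infty<\infty$ and $e^{-\nu/H_1}\le\mathcal E(\nu)\le e^{-\nu/H_\infty}$. If $\rho>1$, then $\mathcal E\ge1-1/\rho$. If $\rho=1$, then $H_\tau=\Theta(\tau^{2k-1})$ because $D$ is injective, so $\mathcal E(\nu)=\Theta(\nu^{-1/(2k-1)})$. ∎

The two theorems come from a cycle of three inequalities, all under Assumptions 1 and 2.

**Proposition 4.** $\Gamma_N\le C\sqrt{\Lambda_N/N}$.

**Proposition 5.** $\Gamma_N\ge(\mu/C)\sqrt{\mathcal E(CN)/N}$.

**Proposition 6.** $\Lambda_N\le C\,\mathcal E(N/C)$.

Theorem 2 and the upper bound of Theorem 1 follow at once. If $N'\ge C^2N$, Proposition 6 gives $\Lambda_{N'}\le C\mathcal E(CN)$, and Proposition 5 then gives the lower bound of Theorem 1. Proposition 6 is proved in Section 4.3.2.

### 3.3. Proof of results in Section 3

#### 3.3.1. Proof of Proposition 4

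If $\Lambda_N=1$, the claim is $\Gamma_N\le C/\sqrt N$. This is proved directly in Section 4.3.3. Assume now that $\Lambda_N<1$.

Fix $T$ and an initial state in $\mathcal Z$. Let $\mathbb P$ be the law of the arms under an LP-priority policy that breaks ties by arm number. Let $\mathcal A$ be the event of staying in $\mathcal Z$ up to time $T$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal A)$.

Order the $NT$ individual transitions by epoch and then by arm. Let $P_k$ and $Q_k$ be the conditional laws of the $k$th transition given the earlier ones, under $\mathbb P$ and $\mathbb Q$. The chain rule for relative entropy gives
$$\sum_k\mathbb E_{\mathbb Q}\,\mathrm{KL}(Q_k\|P_k)=\log\frac1{\mathbb P(\mathcal A)}.$$
By the inequalities of Pinsker and Cauchy–Schwarz,
$$\sum_k\mathbb E_{\mathbb Q}\,\mathrm{TV}(Q_k,P_k)\le\sqrt{\frac{NT}2\log\frac1{\mathbb P(\mathcal A)}}.\tag{7}$$

The controller maintains $N$ virtual arms, which start in the same states as the real arms. Each real arm takes the action that the priority policy gives to its virtual copy, so the budget is met. After observing the real transitions, the controller draws the virtual transitions one at a time. For the $k$th, it uses a maximal coupling of the law of the real transition with $Q_k$. The virtual system then has law $\mathbb Q$, and so it stays in $\mathcal Z$.

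Two rows of $P^a$ are at total variation distance at most $1-dp$. An arm therefore differs from its copy after transition $k$ with probability at most
$$(1-dp)\,\mathbf 1\{\text{they differed before}\}+\mathrm{TV}(Q_k,P_k).$$
Summing over arms and epochs, the expected total number of disagreements is at most $1/(dp)$ times the right side of (7).

An arm that agrees with its copy has zero reduced cost. By (3) and (4), the loss per arm and per epoch is at most
$$\frac1{\beta dp^2}\sqrt{\frac{\log(1/\mathbb P(\mathcal A))}{2NT}}+O(1/T).$$
Letting $T\to\infty$ concludes the proof. ∎

#### 3.3.2. Proof of Proposition 5

Consider an optimal stationary policy in steady state, and put $g=\Gamma_N/\mu$. Let $v(t)$ be the mass of $Y(t)$ outside the support of $y^*$. The vector $\mathbb EY(t)$ is feasible in (1), so (2) gives
$$\mathbb E\,v(t)\le\|\mathbb EY(t)-y^*\|_1\le g.\tag{8}$$
Put $x(t)=M(t)-m^*$ and $\xi(t)=M(t+1)-\phi(Y(t))$.

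We first record a bound on the noise. Let $f_t$ be deterministic zero-sum vectors, possibly complex, with $H=\sum_t|f_t|^2<\infty$. Let $Z=\sum_tf_t\cdot\xi(t)$. Under any transition row, the variance of $f_t$ lies between $p|f_t|^2$ and $|f_t|^2$. Hence $pH/N\le\mathbb E|Z|^2\le H/N$. Burkholder's inequality, applied to the individual transitions, gives $\mathbb E|Z|^4\le C(H/N)^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb E|Z|^2)^{3/2}}{(\mathbb E|Z|^4)^{1/2}}\ge\frac1C\sqrt{\frac HN}.\tag{9}$$

**The degenerate case.** The budget constraint implies $v(1)\ge|M(1)(S^+)-\alpha|$. Subtracting a conditional mean at most doubles the $L^1$ norm, so $g\ge\frac12\mathbb E|\xi(0)(S^+)|$. The set $S^+$ is nonempty and proper, so the projection of its indicator on $\mathcal H$ has squared norm at least $1/2$. By (9), $g\ge1/(C\sqrt N)$.

From now on the RB is non-degenerate. Let $e(t)=Y(t)-y^*-Dx(t)$. For $s\ne s_0$, let $v_s$ be the entry of $Y(t)$ at the unsupported pair of $s$. Then $e(t)$ equals $v_s$ on that pair and $-v_s$ on the other pair of $s$. On the two pairs of $s_0$, it equals $\pm(\sum_{S^+}v_s-\sum_{S^-}v_s)$. Hence $|e_i(t)|\le v(t)$ and $\|e(t)\|_1\le4v(t)$. With $u(t)=\phi(e(t))\in\mathcal H$, we obtain
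$$x(t+1)=\Phi x(t)+u(t)+\xi(t),\qquad\mathbb E|u(t)|\le4g.\tag{10}$$

**The first term of (6).** Suppose that $\rho>1$. Let $z$ be an eigenvalue of modulus $\rho$, and $f$ a complex zero-sum unit vector with $f\cdot\Phi x=z\,f\cdot x$ on $\mathcal H$. Since $x(t)$ is bounded, (10) gives
$$f\cdot x(0)+Z+W=0,\qquad Z=\sum_{t\ge0}z^{-t-1}f\cdot\xi(t),\qquad W=\sum_{t\ge0}z^{-t-1}f\cdot u(t).$$
Conditioning on $M(0)$ shows that $Z=\mathbb E[W\mid M(0)]-W$. Thus $\mathbb E|Z|\le8g/(\rho-1)$. Applying (9) with $H=1/(\rho^2-1)$ yields
$$Ng^2\ge\frac1C\,\frac{\rho-1}{\rho+1}\ge\frac1{2C}\Big(1-\frac1\rho\Big).$$

**The second term of (6).** Fix $\tau$. Choose $i$ such that $H:=\sum_{t<\tau}|f_{i,t}|^2\ge H_\tau/(d+1)$, and write $f_t=f_{i,t}$. It suffices to prove that
$$g\ge\frac{e^{-CN/H}}{C\sqrt{N\tau}}.\tag{11}$$

Suppose first that $H<64/p^2$. With probability at least $p^N$, all arms are in a given state $s\ne s_0$, and then $v\ge\beta$. So $g\ge\beta p^N$, which implies (11).

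Suppose now that $H\ge64/p^2$. By (10),
$$0\le Y_i(\tau)/y_i^*=I+Z+W,$$
where
$$I=1+\langle f_\tau,x(0)\rangle,\qquad Z=\sum_{t<\tau}\langle f_{\tau-1-t},\xi(t)\rangle,\qquad W=\sum_{t<\tau}\langle f_{\tau-1-t},u(t)\rangle+\frac{e_i(\tau)}{y^*_i}.$$
Since $H>0$, row $i$ of $D$ is, up to sign, the indicator of a nonempty proper set of states. Hence $1/y_i^*\le\sqrt2|f_0|\le\sqrt{2H}$. By Cauchy–Schwarz, (8) and (10),
$$\mathbb E|W|\le6g\sqrt{\tau H},\qquad\mathbb E I\le1+8g\sqrt{\tau H}.\tag{12}$$

We next build a bounded density under which $Z$ is very negative. Put
$$r=4\sqrt{N/H}+p/2,\qquad\theta=r/\sqrt{NH}.$$
Then $\theta\sqrt H\le p$. We may therefore subtract $\theta f_{\tau-1-t}$ from every transition row at each epoch $t<\tau$. Let $\mathcal L$ be the resulting likelihood ratio. It satisfies $\mathbb E[\mathcal L\mid M(0)]=1$ and $\mathbb E[\mathcal LZ]=-\theta H=-r\sqrt{H/N}$.

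Each transition at epoch $t$ contributes a factor $1+\epsilon$ to $\mathcal L$. Here $|\epsilon|\le1$, the conditional mean of $\epsilon$ is zero, and its conditional second moment is at most $\theta^2|f_{\tau-1-t}|^2/p$. Since $(1+\epsilon)^4\le1+4\epsilon+11\epsilon^2$, we get $\mathbb E\mathcal L^4\le e^{11r^2/p}$. Set
$$b=1+\frac2re^{6r^2/p},\qquad\omega=\min(\mathcal L,b)+\mathbb E[(\mathcal L-b)^+\mid M(0)].$$
Then $0\le\omega\le b+1$ and $\mathbb E[\omega\mid M(0)]=1$. Using $(\mathcal L-b)^+\le\mathcal L^2/b$,
$$\mathbb E[\omega Z]\le-r\sqrt{H/N}+\frac1b\sqrt{\mathbb E\mathcal L^4\,\mathbb EZ^2}\le-\frac r2\sqrt{H/N}.$$

We have $\mathbb E[\omega(I+Z+W)]\ge0$ and $\mathbb E[\omega I]=\mathbb EI$. Together with (12), this gives
$$20\,b\,g\sqrt{\tau H}\ \ge\ \frac r2\sqrt{H/N}-1\ \ge\ \frac r4\sqrt{H/N}.$$
Finally, $r\ge p/2$ and $6r^2/p\le192N/(pH)+3$. This proves (11). ∎

## 4. Construction of a policy

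To match the lower bound, we must keep the fluctuations inside $\mathcal Z$ with corrections of average size $\sqrt{\mathcal E/N}$. The difficulty is that $\Phi$ can mix very different time scales and can be arbitrarily close to a non-diagonalizable matrix. Estimates in an eigenbasis would not give uniform constants.

### 4.1. A damping filter

The next lemma is the main technical result. The variable $w$ is the state of a filter, $Xw$ represents the deviation from $m^*$, and $Lw$ is a small correction.

**Lemma 7.** *There are constants $C_1$ and $C_0\ge2C_1/p^2$ with the following property. Suppose that Assumptions 1 and 2 hold, that the RB is non-degenerate, and that $\mathcal E(N/C_0)\le\lambda\le1/C_0$. Then there exist:*

- *a Euclidean space $\mathcal K$ of dimension $(d-1)^2$;*
- *linear maps $A:\mathcal K\to\mathcal K$, $B:\mathcal H\to\mathcal K$ and $X,L:\mathcal K\to\mathcal H$;*
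- *a convex function $U:\mathcal K\to(0,\infty)$, minimal at $0$, with $U(0)\le1/2$,*

*such that the following hold for all $w\in\mathcal K$.*

*(a) $X(Aw+B\zeta)=\Phi Xw+Lw+\zeta$ for all $\zeta\in\mathcal H$.*

*(b) $\mathbb E[1-U(Aw+B\xi)]\ge(1-\lambda)(1-U(w))$ for every regular $\xi$.*

*(c) If $U(w)<1$, then $|(DXw)_i|\le p^2y_i^*/4$ for all $i$, and $|Lw|^2\le C_1\lambda/N$.*

Under (c) we also have $|Xw|\le\|DXw\|_1\le p^2/4$ and $|Lw|\le p$.

### 4.2. The damped LP-priority policy

The policy keeps a *reserve* of mass $\eta$, activated at rate $\alpha$ in every state. The rest of the population follows the affine priority rule. All corrections are charged to the reserve, which otherwise shrinks geometrically. Unlike the maps studied in [6], this policy has memory and depends on $N$.

Choose $\lambda$ with $\mathcal E(N/C_0)\le\lambda\le2\mathcal E(N/(2C_0))$. If $\lambda\le1/C_0$, take the objects of Lemma 7. Set $\Psi=-\log(1-U)$, with $\Psi=+\infty$ where $U\ge1$. If $\lambda>1/C_0$, which includes the degenerate case, skip step 3 below and keep $w=\zeta=0$.

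> **Algorithm 1: the damped LP-priority policy.** Start with $w=0$ and $\eta=1$. At each epoch $t$:
>
> 1. Set $z=M(t)-(1-\eta)m^*-Xw$. Let $\bar z_{s,1}=\alpha z_s$ and $\bar z_{s,0}=(1-\alpha)z_s$.
> 2. Apply $y=(1-\eta)y^*+DXw+\bar z$ by randomized rounding. Observe $\xi=M(t+1)-\phi(y)$.
> 3. Find the $\zeta\in\mathcal H$ that minimizes $\Psi(Aw+B\zeta)+|\zeta-\xi|^2/(8\sigma^2)$.
> 4. Set $\eta\leftarrow(1-p)\eta+|\xi-\zeta-Lw|/p$, and then $w\leftarrow Aw+B\zeta$.
> 5. If $\eta>1/2$, set $\eta\leftarrow\min(1,\eta+|Xw|/p)$, and then $w\leftarrow0$.

**Theorem 8.** *Under Assumptions 1 and 2, Algorithm 1 defines a policy $\pi$ such that, for every $N$ and every initial state,*
$$V_{\rm rel}-V^{(N)}_\pi\le C\sqrt{\mathcal E(N/C)/N}.\tag{13}$$
*Consequently, with $K=C/\mu^2$,*
$$V^{(N')}_\pi\ge V^{(N)}_{\rm opt}\qquad\text{for all }N\text{ and all }N'\ge KN.\tag{14}$$

Inequality (14) has no additive error, so it remains informative when $\Gamma_N$ is exponentially small.

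**Remark 9 (Computation).** We count operations on real numbers and make no claim about bit complexity. The objects of Lemma 7 come from linear algebra in dimension $(d-1)^2$.

To choose $\lambda$, put $\nu=N/C_0$, and let $\tau_1$ be the smallest of $1,2,4,\dots$ that is at least $4\nu$. Take
$$\lambda=\max\Big\{1-\frac1{\max(1,\rho)},\ \max_{\tau=1,2,4,\dots,\tau_1}\frac2\tau e^{-\nu/(2H_\tau)}\Big\}.$$
These values of $H_\tau$ require $O(\log N)$ matrix products, by repeated squaring.

Clearly $\lambda\le2\mathcal E(\nu/2)$, and $\lambda$ dominates the terms $\tau\le\tau_1$ of (6). If $H_{\tau_1}>\nu$, then $\lambda\ge1/\tau_1$ dominates the later terms too. Otherwise some $t<\tau_1$ satisfies $\|\Phi^t\|^2\le\sum_i|f_{i,t}|^2\le1/4$. Then $H_\infty\le2H_{\tau_1}$, and the later terms are again dominated.

### 4.3. Proof of results in Section 4

#### 4.3.1. Proof of Lemma 7

Put $n=d-1$, $J=n^2$, $\gamma=32J\lambda$ and $r=1-\gamma$. We take $C_0\ge64nJ$, so that $n\gamma\le1/2$. By (6), $\rho\le1/(1-\lambda)$. Hence $r\rho^2\le1$ and $r\rho\le1-\gamma/2$.

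**Step 1: the filter.** Let $\chi(z)=\det(I-z\Phi)$ and
$$b(z)=\frac{\chi(z)}{\chi(rz)}=\sum_{t\ge0}b_tz^t,\qquad b_0=1.$$
If $r|u|^2\le1$, then $r|1-u|^2\le|1-ru|^2$. Applying this to each of the $n$ eigenvalues gives $|b(z)|^2\le r^{-n}\le2$ for $|z|\le1$.

A power series bounded by one on the unit disc has coefficients satisfying $|g_t|\le1-|g_0|^2$ for $t\ge1$. This is F. Wiener's inequality; it follows from the Schwarz–Pick lemma after averaging over the $t$th roots of unity. Applied to $r^{n/2}b$, it gives
$$|b_t|\le r^{-n/2}(1-r^n)\le\sqrt2\,n\gamma\qquad(t\ge1).\tag{15}$$

Let $\mathcal K$ be the space of $\mathcal H$-valued sequences whose generating function is a polynomial of degree less than $n$ divided by $\chi(rz)$. These sequences are square-summable, and we use the usual inner product. The space $\mathcal K$ has dimension $J$ and is invariant under the shift $(F_0,F_1,\dots)\mapsto(F_1,F_2,\dots)$.

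Define $A$ and $B$ through their adjoints: $A^*$ is this shift, and $B^*F=F_0$. Since $|F|^2=|A^*F|^2+|B^*F|^2$,
$$AA^*+BB^*=I.\tag{16}$$
Each nonzero eigenvalue of $A$ is $r$ times an eigenvalue of $\Phi$, so its modulus is at most $1-\gamma/2$.

Consider inputs $\zeta_t\in\mathcal H$ that vanish in the remote past. Let $w_t$ be the orthogonal projection of $(\zeta_{t-1},\zeta_{t-2},\dots)$ on $\mathcal K$. Then $w_{t+1}=Aw_t+B\zeta_t$. Define also
$$u_t=\sum_{j\ge1}b_j\zeta_{t-j},\qquad x_{t+1}=\Phi x_t+u_t+\zeta_t,$$
with $x_t=0$ in the remote past. As linear functions of $(\zeta_{t-1},\zeta_{t-2},\dots)$, the vectors $u_t$ and $x_t$ have coefficient sequences with generating functions
$$\frac{\chi(z)-\chi(rz)}{z\,\chi(rz)}\,I\qquad\text{and}\qquad b(z)(I-z\Phi)^{-1}=\frac{\operatorname{adj}(I-z\Phi)}{\chi(rz)}.$$
The rows of both belong to $\mathcal K$. Hence $u_t=Lw_t$ and $x_t=Xw_t$ for linear maps $L$ and $X$. Every $w\in\mathcal K$ is the projection of a finitely supported sequence, so (a) holds.

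**Step 2: separating the time scales.** By Schur's theorem, the complexification of $\mathcal K$ has an orthonormal basis $\psi_1,\dots,\psi_J$ in which $A$ is lower triangular. We order the diagonal entries $a_k$ so that $\gamma_k=1-|a_k|$ is non-decreasing. Then
$$\theta_k:=\gamma_k/\lambda\ge16J.$$
For the rest of this proof, $w_k$ denotes the $k$th coordinate of $w$ in this basis. Put
$$q_k(w)=\sum_{j\le k}|w_j|^2,\qquad\Delta_k(w)=q_k(w)-q_k(Aw),\qquad\Delta_0=0.$$
Let $A_k$ be the leading $k\times k$ block of $A$, and let $B_k$ consist of the first $k$ rows of $B$. By (16) and triangularity, $A_kA_k^*+B_kB_k^*=I$. Therefore $\Delta_k\ge0$ and
$$\operatorname{tr}(B_kB_k^*)\le\sum_{j\le k}(1-|a_j|^2)\le2J\gamma_k.\tag{17}$$

Write $(Aw)_k=a_kw_k+e$, where $e$ depends only on $w_1,\dots,w_{k-1}$. Then
$$\Delta_k=\Delta_{k-1}+|w_k|^2-|a_kw_k+e|^2.$$
This is nonnegative for every value of $w_k$. Minimizing over $w_k$ gives $|e|^2\le(1-|a_k|^2)\Delta_{k-1}$. By convexity,
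$$|a_kw_k+e|^2\le|a_k||w_k|^2+|e|^2/\gamma_k\le|a_k||w_k|^2+2\Delta_{k-1}.$$
We conclude that
$$\gamma_k|w_k|^2\le\Delta_{k-1}(w)+\Delta_k(w).\tag{18}$$

Summing (18) along an orbit of $A$ gives $\sum_t|(A^tw)_k|^2\le2|w|^2/\gamma_k$. We sum this once over $k$, and once over $w$ in the basis. Since $A$ is a contraction, the two sums give
$$\|(A^*)^\tau\|^2\le\frac{2J}{\gamma_1\tau},\qquad|(A^*)^\tau\psi_k|^2\le\frac{2J}{\gamma_k\tau}.\tag{19}$$

**Step 3: the function $U$.** Let $\xi$ be regular and $w'=Aw+B\xi$. We claim that
$$\mathbb E\exp\frac{q_k(w')}{4\sigma^2}\le\exp\Big(\frac{q_k(w)-\Delta_k(w)/2}{4\sigma^2}+2J\gamma_k\Big).\tag{20}$$
Let $G$ be a standard Gaussian vector in $\mathbb R^{2k}\cong\mathbb C^k$. For $y\in\mathbb C^k$ we have $e^{|y|^2/(4\sigma^2)}=\mathbb E\,e^{\operatorname{Re}\langle G,y\rangle/(\sqrt2\sigma)}$. Integrate first over $\xi$ using (5), and then over $G$. With $\bar w=(w_1,\dots,w_k)$, the left side of (20) is at most
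$$\det\big(I-\tfrac12B_kB_k^*\big)^{-1}\exp\frac{\big\langle A_k\bar w,\ (I-\frac12B_kB_k^*)^{-1}A_k\bar w\big\rangle}{4\sigma^2}.$$
By (17), the first factor is at most $e^{2J\gamma_k}$. The quadratic form in $\bar w$ has matrix $2A_k^*A_k(I+A_k^*A_k)^{-1}$, which is at most $\frac12(I+A_k^*A_k)$. This proves (20).

Now set $G_0=1$ and
$$Q_k(w)=\sum_{j\le k}\frac{J+1-j}J|w_j|^2,\qquad G_k(w)=\exp\frac{Q_k(w)}{4\sigma^2}.$$
The form $Q_k$ is a convex combination of $q_1,\dots,q_k$ in which each weight is at least $1/J$. Put $a=|w_k|^2/(4\sigma^2)$. Hölder's inequality, (20) and (18) give the first inequality below, and convexity of the exponential gives the second:
$$\mathbb E\,G_k(w')\le G_k(w)\,e^{\gamma_k(2J-a/(2J))}\le G_k(w)\big(1-\gamma_k+\gamma_ke^{2J-a/(2J)}\big).$$
If $a\ge2J(2J+1)$, the last exponential is at most $1/2$. Otherwise $G_k(w)e^{2J}\le e^{a+2J}G_{k-1}(w)\le e^{8J^2}G_{k-1}(w)$. With $\kappa=4e^{8J^2}$, both cases give
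$$\mathbb E\,G_k(w')\le\Big(1-\frac{\gamma_k}2\Big)G_k(w)+\frac\kappa4\gamma_kG_{k-1}(w).$$

Define
$$U=\sum_{k=1}^J\frac{G_k}{\theta_k\kappa^k}.$$
This function is convex and minimal at $0$, and $U(0)\le1/2$. Summing the last inequality over $k$, and using $\theta_k\ge4$,
$$\mathbb E\,U(w')\le U(w)-\frac\lambda4\sum_{k=1}^J\kappa^{-k}G_k(w)+\frac\lambda4\le(1-\lambda)U(w)+\lambda.$$
This is (b).

**Step 4: the outputs.** Suppose that $U(w)<1$. Then $G_k(w)\le\theta_k\kappa^k$. Since $\log\kappa\le10J^2$ and $\log\theta_k\ge1$,
$$|w_k|^2\le JQ_k(w)\le44J^4\sigma^2\log\theta_k.\tag{21}$$
Let $(F^j)$ be a finite family in $\mathcal K$ such that, for some $\Theta$,
$$\sum_j\sum_{t<\tau}|F^j_t|^2\le\frac\Theta{\log(1/(\lambda\tau))}\qquad\text{for all }1\le\tau<1/\lambda.\tag{22}$$
We show that
$$\sum_j|\langle F^j,w\rangle|^2\le704\,J^7\Theta\sigma^2.\tag{23}$$

First take $\tau=\lceil4J/\gamma_1\rceil$, so that $\lambda\tau\le5/16<1/e$. By (19), each $F^j$ has at least half of its squared norm in its first $\tau$ terms. Hence $\sum_j|F^j|^2\le2\Theta$.

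Next fix $k$ and take $\tau=\lceil(\gamma_k\lambda)^{-1/2}\rceil$. Then $\lambda\tau\le2\theta_k^{-1/2}\le\theta_k^{-1/4}$ and $\gamma_k\tau\ge\theta_k^{1/2}\ge\log\theta_k$. Split $\langle F^j,\psi_k\rangle$ at time $\tau$. Using (22) for the first part and (19) for the second,
$$\sum_j|\langle F^j,\psi_k\rangle|^2\le\frac{8\Theta}{\log\theta_k}+\frac{8J\Theta}{\gamma_k\tau}\le\frac{16J\Theta}{\log\theta_k}.$$
This logarithm cancels the one in (21). The triangle inequality over $k$ then gives (23).

We apply (23) twice. Put $\nu=N/C_0$. The inequality $\mathcal E(\nu)\le\lambda$ implies $H_\tau\le\nu/\log(1/(\lambda\tau))$ for $\tau<1/\lambda$. The functional $w\mapsto(DXw)_i/y_i^*$ is represented by the convolution of $(b_t)$ with $(f_{i,t})$. Convolution with $(b_t)$ is causal and has norm at most $\sqrt2$ on square-summable sequences. So (22) holds with $\Theta=2\nu$, and
$$\sum_i\big((DXw)_i/y_i^*\big)^2\le1408\,J^7d/C_0\le p^4/16$$
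for a suitable $C_0$.

For the $n$ coordinates of $Lw$ in an orthonormal basis of $\mathcal H$, the left side of (22) is at most $2n^3\gamma^2\tau$, by (15). Since $\lambda\tau\le1/\log(1/(\lambda\tau))$, condition (22) holds with $\Theta=2n^3(32J)^2\lambda$. This gives $|Lw|^2\le C_1\lambda/N$, with $C_1$ polynomial in $d$. ∎

#### 4.3.2. Proof of Proposition 6

Let $\lambda=\mathcal E(N/C_0)$. If $\lambda>1/C_0$, the claim follows from $\Lambda_N\le1$. Otherwise Lemma 7 applies.

Run an LP-priority policy from initial states drawn independently from $m^*$, and call its law $\mathbb P$. Set $w(0)=B(M(0)-m^*)$. Let $\mathcal A_t$ be the event that $U(w(j))<1$ for all $j\le t$. On $\mathcal A_t$, define
$$\zeta(t)=M(t+1)-m^*-\Phi Xw(t)-Lw(t),\qquad w(t+1)=Aw(t)+B\zeta(t).$$
By (a), $M(t)=m^*+Xw(t)$. By (c), $M(t)\in\mathcal Z$ on $\mathcal A_t$.

Let $\mathbb Q$ be the law obtained by adding $Lw(t)$ to every transition row at epoch $t$, on the event $\mathcal A_t$. This is allowed because $|Lw(t)|\le p$. Under $\mathbb Q$, the vector $M(0)-m^*$ is regular, and so is $\zeta(t)$ given the past. Iterating (b) gives
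$$\mathbb Q(\mathcal A_T)\ge\mathbb E_{\mathbb Q}\big[(1-U(w(T)))\mathbf 1_{\mathcal A_T}\big]\ge\tfrac12(1-\lambda)^{T+1}.$$

Each of the first $NT$ transitions contributes to $d\mathbb Q/d\mathbb P$ a factor whose conditional second moment is at most $1+|Lw(t)|^2/p$. By (c), the second moment of this likelihood ratio is at most $e^{C_1\lambda T/p}$. Cauchy–Schwarz gives
$$\mathbb P(\mathcal A_T)\ge\mathbb Q(\mathcal A_T)^2e^{-C_1\lambda T/p}.$$
Hence $\Lambda_N\le-2\log(1-\lambda)+C_1\lambda/p\le C\lambda$. ∎

#### 4.3.3. Proof of Theorem 8

We use the following theorem of Maurey [15, Theorem 3]. Let $\xi_1,\dots,\xi_k$ be independent random vectors in normed spaces, whose supports have diameters at most $\delta_j$. Let $F$ be convex on the product space, and set
$$\widetilde F(x)=\inf_{x'}\Big\{F(x')+\sum_j\frac{|x_j-x_j'|^2}{4\delta_j^2}\Big\}.$$
Then $\mathbb Ee^{\widetilde F(\xi_1,\dots,\xi_k)}\cdot\mathbb Ee^{-F(\xi_1,\dots,\xi_k)}\le1$.

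Apply this to a convex function of the sum, and use the inequalities of Cauchy–Schwarz and Jensen. For regular $\xi$, we obtain
$$\mathbb E\min_{\zeta\in\mathcal H}\Big\{F(\zeta)+\frac{|\zeta-\xi|^2}{8\sigma^2}\Big\}\le-\log\mathbb Ee^{-F(\xi)}.\tag{24}$$
By monotone approximation, (24) also holds for lower semicontinuous convex $F$ with values in $[0,\infty]$.

**Feasibility.** We show by induction that at step 1 we have $z\ge0$, and that either $w=0$, or $\eta\le1/2$ and $U(w)<1$. This holds initially.

Under this hypothesis, (c) gives $y\ge0$. The marginal of $y$ is $M(t)$. Since $z$ has mass $\eta$, the active mass of $y$ is $\alpha$. Thus $y$ is admissible. By (b), the objective of step 3 is finite somewhere, so its minimizer exists and satisfies $U(Aw+B\zeta)<1$.

Put $e=\xi-\zeta-Lw$. By (a), the value of $z$ after step 4 is, in terms of the old $\eta$,
$$\big(\phi(\bar z)-p\eta\,m^*\big)+\big(|e|\,m^*/p+e\big).$$
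The first bracket is nonnegative because $\phi(\bar z)_s\ge p\eta$. The second is nonnegative because $m_s^*\ge p$. Step 5 either adds $|Xw|m^*/p+Xw\ge0$ to $z$, or resets $z$ to $M(t+1)$. This completes the induction.

**Size of the reserve.** Step 5 adds at most $p/4$ to a value of $\eta$ larger than $1/2$. It therefore multiplies $\eta$ by at most $1+p/2$. Hence
$$\eta(t+1)\le(1-p/2)\eta(t)+2|e(t)|/p.$$
Only $\bar z$ charges pairs outside the support of $y^*$, and the rounding is unbiased. By (3) and (4),
$$V_{\rm rel}-V^{(N)}_\pi\le\frac4{\beta p^3}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|e(t)|.\tag{25}$$

**Size of the corrections.** The version of the policy with $w=\zeta=0$ can be run on any model. It has $e=\xi$ and $\mathbb E|\xi|^2\le2\sigma^2$, so its loss is at most $C/\sqrt N$. This is the bound used in Section 3.3.1, and it proves (13) when $\lambda>1/C_0$.

If $\lambda\le1/C_0$, apply (24) to $F(\zeta)=\Psi(Aw+B\zeta)$. We have $e^{-\Psi}\ge1-U$, and step 5 can only decrease $\Psi$. By (b),
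$$\mathbb E\Big[\Psi(w(t+1))+\frac{|\zeta(t)-\xi(t)|^2}{8\sigma^2}\ \Big|\ \text{past}\Big]\le\Psi(w(t))-\log(1-\lambda)\le\Psi(w(t))+2\lambda.$$
Since $\Psi\ge0$, the long-run average of $\mathbb E|\zeta-\xi|^2$ is at most $16\sigma^2\lambda$. With (c), the long-run average of $\mathbb E|e|$ is at most $4\sigma\sqrt\lambda+\sqrt{C_1\lambda/N}$. Inserting this in (25) proves (13).

**Comparison with the optimum.** Let $C$ be large enough for both (13) and Proposition 5, and let $N'\ge C^4N/\mu^2$. Then $N'/C\ge CN$, and
$$V_{\rm rel}-V_\pi^{(N')}\le C\sqrt{\frac{\mathcal E(N'/C)}{N'}}\le\frac\mu C\sqrt{\frac{\mathcal E(CN)}N}\le V_{\rm rel}-V^{(N)}_{\rm opt}.$$
This is (14). ∎

## 5. Case study: crossing the stability boundary

Take $d=3$, $\alpha=1/2$ and a parameter $\rho\in[1/2,3/2]$.

- The pairs $(1,1)$ and $(2,0)$ earn 1. They lead to state 3 with probability $\rho/2$, and otherwise to a uniform state.
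- The pairs $(2,1)$ and $(3,0)$ earn 1. They lead to state 1 with probability $\rho/2$, and otherwise to a uniform state.
- The pairs $(1,0)$ and $(3,1)$ earn 0 and lead to a uniform state.

Assumption 1 holds with $p=1/12$. We have $V_{\rm rel}=1$, attained at
$$y^*_{1,1}=y^*_{3,0}=\frac{4+\rho}{12},\qquad y^*_{2,0}=y^*_{2,1}=\frac{2-\rho}{12}.$$
The map $\Phi$ is $-\rho$ times the orthogonal projection on $(1,0,-1)$, so its spectral radius is $\rho$.

Let $y$ be feasible in (1), with loss $v$ and deviation $x=\phi(y)-m^*$. The decomposition leading to (10) gives $(I-\Phi)x=u$ with $|u|\le4v$. Hence $|x|\le4v$ and $\|y-y^*\|_1\le16v$. So Assumption 2 holds with $\mu=1/16$, and all constants in Theorem 2 are absolute.

Here $H_\tau$ is within absolute factors of $\sum_{t<\tau}\rho^{2t}$. For $\rho\ge1$ and $\nu\ge1$, formula (6) shows that $\mathcal E(\nu)$ is of order $\rho-1+1/\nu$. For $\rho\le1$, the quantity $1/H_\tau$ is of order $1/\tau+1-\rho$. Theorem 2 therefore gives, uniformly in $N$ and $\rho$,
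$$\Gamma_N=\Theta\Big(\frac1N+\sqrt{\frac{\rho-1}N}\Big)\quad\text{if }\rho\ge1,$$
$$\frac{e^{-C(1-\rho)N}}{CN}\le\Gamma_N\le\frac{Ce^{-(1-\rho)N/C}}N\quad\text{if }\rho\le1.$$

The exponential and square-root regimes thus separate only when $N$ is of order $1/|\rho-1|$. For smaller populations, the gap is of order $1/N$ on both sides of the boundary.

## 6. Conclusion and future direction

For positive transitions and a unique LP solution, the exit rate of the priority policies determines the LP gap at every population size, up to constant factors in the value and in $N$. Non-degeneracy and local stability affect the gap through this one quantity, and the global attractor property plays no role.

Our constants are not optimized, and in the exponential regime the exponent is determined only up to a constant factor. The coupling of Section 3.3.1 uses little of our assumptions, whereas the converse uses both of them. We leave open whether the law holds for sparse transition matrices, or for LPs with several solutions, where the exit rate would itself be minimized over policies.
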